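# How Many Instruments Must Be Learned? A Sharp Information Bound for Nonlinear Causal Models

Claude

*Autonomous unpublished manuscript*

In a nonlinear causal model the optimal instrument depends on the parameter value being tested. An instrument that is strong at one value can be useless at another, and relearning it over a grid takes exponentially many fits. We show how to generate instruments for all parameter values from a few learned ones. For any bounded residual and any class of instruments, $T$ members of the class generate, at every parameter value, an instrument whose strength is within $I/(T+1)$ of the best in the class. Here $I$ is the Kullback–Leibler divergence of the true first stage from a working one, for example the mutual information between the endogenous and exogenous data. The constant is exact, and combining instruments linearly, as GMM does, can require exponentially more of them. From $n$ observations we obtain confidence sets that are valid at any identification strength and accumulate evidence at the optimal rate against all false values simultaneously. We also obtain estimators that are minimax rate optimal jointly in the sample size and the number of fits.

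*Key words*: Machine Learning, Optimal Instruments, Conditional Moment Restrictions, Weak Identification, Mutual Information

## 1. Introduction

A conditional moment restriction makes every function of the exogenous data a valid instrument. Which function is used decides whether the resulting inference is informative. Singh, Hosanagar and Gandhi (2020), henceforth SHG, propose to learn it. They optimize jointly over the structural parameter and a short vector of instruments, with the GMM variance as the loss. Their aim is to solve the optimal instrument problem by algorithm, whatever the form of the model or of its first stage.

Their theory assumes that the learned instruments identify the parameter globally. In nonlinear models this assumption contains much of the difficulty. Different false values violate the restriction in different directions, so an instrument that is efficient near the truth may have no power elsewhere. Section 3.1 shows that minimizing the variance can even select a false root. Section 5.2 shows that GMM may need exponentially many instruments to be strong everywhere, however they are chosen.

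Existing methods that target the best instrument at every parameter value take one of two routes. They nest the learner inside the search over the parameter, or they estimate the whole conditional distribution of the endogenous variables. We ask how many instruments must be learned if neither is done.

The answer is given by an information quantity. Start from a working first stage, which may be wrong, and let $I$ be the divergence of the true first stage from it. We use each learned instrument to tilt the working first stage. We then read off, for every parameter value, the instrument that would be optimal if the tilted first stage were true. A learned instrument that beats the generated one by a margin $\Delta$ lowers the divergence by at least $\Delta$. Large margins can therefore occur only a few times.

We obtain four results.

1. **The number of instruments (Theorem 1).** With $T$ learned instruments the loss of strength is at most $I/(T+1)$, uniformly over the parameter space. No method of combining $T$ instruments from the class has a smaller worst-case loss.
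2. **Inference (Theorem 2).** One statistic, built from $T$ instruments, has finite-sample validity. At all parameter values simultaneously it matches the empirical likelihood statistic with a refitted instrument, with leading constant one.
3. **Arbitrary learners (Theorem 3).** Any uniformly consistent regression method gives a globally consistent estimator when the conditional restriction identifies the parameter. The number of fits may grow arbitrarily slowly.
4. **Optimality (Theorem 4).** With $m$ parameter values and $m$ candidate instruments, the minimax risk from $n$ observations and $T$ fits is of order $(\log m)/n+I/T$.

The quantity $I$ is often moderate. If the residual is Lipschitz in $D$ bounded endogenous variables, $I$ can be replaced by a term of order $D\log T$ for every data generating process. The dimensions of the parameter and of the exogenous data do not enter it.

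## 2. Related Literature

Chamberlain (1987) and Newey (1990) characterize and estimate instruments that are optimal near the true parameter. In demand estimation these are commonly computed from a working model (Reynaert and Verboven (2014)). Domínguez and Lobato (2004) show that optimal instruments can fail to identify the parameter, and restore identification with a continuum of fixed instruments. Donald et al. (2003) and Kitamura et al. (2004) obtain efficiency by empirical likelihood with series or kernel smoothing. Our criterion is the population version of theirs.

Stock and Wright (2000) and Jun and Pinkse (2012) give tests robust to weak identification, carried out separately at each parameter value. Robust inference with machine-learned instruments has mainly been developed for moments linear in the parameter (Chen et al. (2021), Yu (2026)).

For nonlinear problems, Dikkala et al. (2020) and Bennett and Kallus (2023) solve a min–max problem, and El Khoury et al. (2026) study a bi-level one. Dikkala et al. also reduce IV regression to supervised learning oracles. That reduction assumes a convex instrument class and returns an ensemble of regression functions, which need not belong to the model. Hartford et al. (2017) and Li et al. (2024) avoid nesting by estimating the conditional density, and their accuracy depends on that estimate. Wang et al. (2022) call a black-box learner several times and combine the outputs linearly. To our knowledge, no earlier result bounds the number of learned instruments needed for uniform optimality in a general nonlinear model.

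Our tools come from information theory and online learning. The case $T=0$ of Theorem 1(a) is the bound of Barron and Cover (1988) on the value of side information to an investor. Inequality (4) below is the optimality condition of Bell and Cover (1980). Correcting a surrogate distribution until no test refutes it is the method of Trevisan et al. (2009) and of Hardt and Rothblum (2010), who use a relative entropy potential. One forecast that serves many decision problems is an omnipredictor (Gopalan et al. (2022)); see Noarov et al. (2023) and Okoroafor et al. (2025) for online versions. Those arguments typically use order $\epsilon^{-2}$ corrections for accuracy $\epsilon$. We also use testing by betting (Waudby-Smith and Ramdas (2024)) and exponential weights (Cesa-Bianchi and Lugosi (2006)). Our contribution is the update that converts instrument strength into information one for one, the resulting sharp bounds, and their consequences for IV inference.

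## 3. Generating Optimal Instrumental Variables

The observations $(x_i,z_i)$ are i.i.d. with law $P$ on standard Borel spaces, and

$$\mathbb E[\xi(x;\theta_0)\mid z]=0\quad\text{for some }\theta_0\in\Theta. \tag{1}$$

The set $\Theta$ is arbitrary, and $\theta_0$ need not be unique. All functions are jointly measurable. We write $\mu_\theta(z)=\mathbb E[\xi(x;\theta)\mid z]$ and $\|\cdot\|$ for the $L^2(P)$ norm.

**Assumption 1.** $|\xi(x;\theta)|\le1$ *for all* $x$ *and* $\theta$.

Any known bound can be scaled to one, and quantile IV models satisfy the assumption automatically. Without some restriction on the tails, no nontrivial finite-sample test of a mean exists (Bahadur and Savage (1956)).

### 3.1. A Global Criterion for Instrument Strength

SHG minimize the sandwich variance over pairs consisting of an instrument and a GMM solution for it. This can favor a false solution.

To see this, let $z$ be uniform on $\{1,2\}$ and let $y$ be an independent random sign. Up to scale, let $\xi=y-\theta$ if $z=1$ and $\xi=y-\theta^5$ if $z=2$, with $\Theta=[-2,2]$. Restriction (1) identifies $\theta_0=0$, where every instrument has variance at least $2$. The instrument $H(1)=1$, $H(2)=-1$ also has the root $\theta=1$. There its Jacobian is $2$ and its second moment is $2$, so its sandwich variance is $1/2$. No optimal pair contains the true parameter.

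We therefore measure the **strength** of an instrument $h:\mathcal Z\to[-1,1]$ against a value $\theta$ by

$$g(h,\theta)=\mathbb E\log\{1+h(z)\xi(x;\theta)\}. \tag{2}$$

For a class $\mathcal H$ put $g_{\mathcal H}(\theta)=\sup_{h\in\mathcal H}g(h,\theta)$. Let $g^*(\theta)$ be the supremum over all instruments. It is zero exactly when $\mu_\theta=0$.

Near the truth this is the SHG criterion. In a smooth model, take a bounded instrument vector $H$ with Jacobian $G$ and moment variance $S$. The usual empirical likelihood expansion gives

$$\max_a g(a'H,\theta_0+\delta)=\tfrac12\delta'G'S^{-1}G\delta+o(|\delta|^2),$$

and $G'S^{-1}G$ is the inverse of the GMM variance. We use this expansion only as motivation. Away from the truth, $g^*$ limits the evidence that any valid procedure can collect.

**Proposition 1.** *Suppose* $\xi(\cdot;\theta)$ *takes both values* $\pm1$. *Let* $S_n\ge0$ *be a statistic with mean at most one under every law satisfying the restriction at* $\theta$. *Then* $\mathbb E_P\log S_n\le ng^*(\theta)$.

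This is the conditional form of a known duality (Honda and Takemura (2010)). All proofs are in Appendix A.

### 3.2. The Generated-Instrument Recipe

A *first stage* is a family $p=(p_z)$ of distributions for $x$. Let $P_z$ be the true one.

**Assumption 2.** *The researcher has a working first stage* $p^0$ *with* $I:=\mathbb E\,\mathrm{KL}(P_z\|p^0_z)<\infty$.

The value of $I$ need not be known. Three examples indicate its size.

- If $p^0_z$ is the marginal law of $x$, then $I$ is the mutual information between $x$ and $z$.
- If $x$ takes values in a finite set $\mathcal X$ and $p_z^0$ is uniform, then $I\le\log|\mathcal X|$.
- If $x\in\mathbb R^D$ has conditional density at most $\bar f$ and $p_z^0$ is standard normal, then $I\le\log\bar f+\frac D2\log2\pi+\frac12\mathbb E|x|^2$.

Components of $x$ that are functions of $z$ can be fixed by $p_z^0$, and then contribute nothing.

Fix $b\in(0,1)$ and put $\rho=(1+b)/(1-b)$. The recipe has three steps.

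1. **Generate.** Given a first stage $p$, define for every $\theta$

$$\lambda_p(z,\theta)=\arg\max_{|a|\le b}\int\log\{1+a\,\xi(x;\theta)\}\,p_z(dx). \tag{3}$$

The maximizer is unique unless $\xi=0$ almost surely under $p_z$, in which case we take zero.

2. **Compare.** Given a pair $(\theta,h)$ with $|h|\le b$, form

$$r_p(x,z;\theta,h)=\frac{1+h(z)\xi(x;\theta)}{1+\lambda_p(z,\theta)\xi(x;\theta)}\in[1/\rho,\rho].$$

The derivative of (3) at its maximizer, in the direction of $h(z)$, is nonpositive. Equivalently,

$$\int r_p\,dp_z\le1. \tag{4}$$

3. **Tilt.** Replace $p_z$ by the distribution proportional to $e^{\psi(r_p)}p_z$, where $\psi$ is one of

$$\psi_1(r)=\log r,\qquad \psi_2(r)=(\sqrt r-1)/\sqrt\rho .$$

A list of pairs $(\theta_t,h_t)$, $t=1,\dots,J$, thus produces first stages $p^1,\dots,p^J$. The instrument *generated* by the list is $\lambda_{p^J}$. It depends on $z$ only through $p_z^0$ and $h_1(z),\dots,h_J(z)$, and it can be evaluated at any $\theta$ without further learning. The first stage $p^J$ is not required to approach the true one.

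### 3.3. The Information Bound

**Lemma 1.** *Take any list of* $J$ *pairs and either choice of* $\psi$, *and write* $r_t=r_{p^{t-1}}(x,z;\theta_t,h_t)$.

*(a)* $\sum_{t=1}^J\mathbb E\,\psi(r_t)\le I$.

*(b) Suppose* $x\in[0,1]^D$, $p^0_z$ *is uniform, and each* $\xi(\cdot;\theta)$ *is* $L$*-Lipschitz in the maximum norm. Then, without Assumption 2, the sum is at most* $D\log B+J\rho L/B$ *for every integer* $B\ge1$.

Assumption 2 enters our upper bounds only through this lemma. In case (b), all of them therefore hold for every $P$ with $I$ replaced by $1+D\log\lceil\rho L(T+1)\rceil$.

The first algorithm repeatedly finds the pair at which the generated instrument is beaten by the widest margin. Like the SHG program, it optimizes over the parameter and the instrument together. It has no inner GMM problem and no adversary.

> **Algorithm 1: Greedy Instrument Learning**
>
> 1. Divide the sample into $T+1$ batches of size $k$. Use $\psi=\psi_1$.
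> 2. For $t=1,\dots,T+1$, maximize the batch-$t$ average of $\log r_{p^{t-1}}(x_i,z_i;\theta,h)$ over $\Theta\times\mathcal H$. Call the maximum $\hat\Delta_t$, and tilt by the maximizer to obtain $p^t$.
> 3. Return $\lambda_{p^{t-1}}$ for the $t$ with the smallest $\hat\Delta_t$.

**Theorem 1.** *Let* $T\ge0$ *be an integer and* $\mathcal H$ *a class of instruments bounded by* $b$.

*(a) Some list of at most* $T$ *pairs from* $\Theta\times\mathcal H$ *generates an instrument* $\lambda$ *with*

$$g(\lambda(\cdot,\theta),\theta)\ \ge\ g_{\mathcal H}(\theta)-\frac{I}{T+1}\qquad\text{for every }\theta\in\Theta. \tag{5}$$

*(b) If* $M=|\Theta||\mathcal H|<\infty$, *then with probability at least* $1-\delta$ *the output of Algorithm 1 satisfies (5) up to an additional error* $2\log\rho\,\sqrt{2\log\{2M(T+1)/\delta\}/k}$.

*(c) The bound (5) is exact. For every* $I\in(0,(T+1)\log2)$ *there are an identified model with mutual information* $I$, *a bound* $b<1$, *and a class with* $g_{\mathcal H}=g^*$, *with the following property. Whichever* $T$ *members of* $\mathcal H$ *are chosen, there is a* $\theta$ *with* $g_{\mathcal H}(\theta)=I/(T+1)$ *at which no function of those members has positive strength.*

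Part (a) places no condition on the size of $\Theta$ or $\mathcal H$, and none on smoothness or convexity. In particular, $\Theta$ may be a union of different structural models, all served by the same instruments.

### 3.4. Finite-Sample Inference

Algorithm 1 spends a fresh batch on each instrument. Drawing the pairs at random removes this cost. For a fixed instrument let

$$W_i^h(\theta)=\prod_{j\le i}\{1+h(z_j)\xi(x_j;\theta)\}.$$

Then $\max_h\log W^h_n(\theta)$ is the empirical likelihood statistic obtained by refitting the instrument at $\theta$. It is our benchmark.

> **Algorithm 2: Sequential Instrument Learning**
>
> Choose a prior $\pi$ on $\Theta\times\mathcal H$ and a budget $T>0$. Use $\psi=\psi_2$. Start from $p=p^0$ and $W_0\equiv1$. For $i=1,\dots,n$:
>
> 1. Let $w_{i-1}$ be the distribution proportional to $\{W^h_{i-1}(\theta)/W_{i-1}(\theta)\}^{1/2}\,\pi(d\theta,dh)$.
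> 2. Draw an independent geometric variable $N_i\in\{0,1,\dots\}$ with mean $T/n$. Draw $N_i$ independent pairs from $w_{i-1}$ and tilt $p$ by each in turn. Call the result $p_{(i)}$.
> 3. Set $W_i(\theta)=W_{i-1}(\theta)\{1+\lambda_{p_{(i)}}(z_i,\theta)\,\xi(x_i;\theta)\}$.
>
> Return the confidence set $C_n=\{\theta:W_n(\theta)<1/\alpha\}$.

The expected number of learned instruments is $T$. The next lemma transfers the budget in Lemma 1 from the tilting steps to the observations. Define

$$u(p,w)=\int\Big(\mathbb E\sqrt{r_p(x,z;\theta,h)}-1\Big)\,w(d\theta,dh),$$

where the expectation is over a new observation, with $p$ held fixed.

**Lemma 2.** *Suppose step 1 is replaced by any rule that chooses* $w_{i-1}$ *from the past. Then* $\sum_{i=1}^n\mathbb E\,u(p_{(i)},w_{i-1})\le\sqrt\rho\;nI/T$.

**Theorem 2.** *Let the instruments in* $\mathcal H$ *be bounded by* $b$.

*(a) For every* $p^0$, $\pi$, $T$ *and* $n$, *we have* $\mathbb E\,W_n(\theta_0)=1$ *and* $\mathbb P(\theta_0\in C_n)\ge1-\alpha$.

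*(b) We have*

$$\mathbb E\log\int\{W_n^h(\theta)/W_n(\theta)\}^{1/2}\,d\pi\le\sqrt\rho\;nI/T.$$

*In particular, if* $M=|\Theta||\mathcal H|<\infty$ *and* $\pi$ *is uniform,*

$$\mathbb E\max_{\theta\in\Theta}\Big[\max_{h\in\mathcal H}\log W_n^h(\theta)-\log W_n(\theta)\Big]\ \le\ 2\log M+2\sqrt\rho\,\frac{nI}{T}. \tag{6}$$

Coverage requires nothing of the instruments or of the working first stage. The maximum in (6) is inside the expectation, so the bound also covers all the values of $\theta$ at which no instrument was learned.

**Corollary 1.** *Let* $M=|\Theta||\mathcal H|<\infty$.

*(a) In the setting of (6),*

$$\mathbb E\max_\theta\Big[g_{\mathcal H}(\theta)-\frac1n\log W_n(\theta)\Big]\le\log\rho\,\sqrt{\frac{\log M}{2n}}+\frac{2\log M}{n}+\frac{2\sqrt\rho\,I}{T}.$$

*(b) Let* $\mathcal H$ *contain* $0$ *and be bounded by one. Run Algorithm 2 with* $b=1/2$ *and the uniform prior on the pairs* $(\theta,h/2)$. *Then, with* $\max\emptyset=0$,

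$$\mathbb E\max_{\theta\in C_n}g_{\mathcal H}(\theta)\le\frac{8\log M+2\log(e/\alpha)}{n}+\frac{7I}{T}.$$

*Any minimizer* $\hat\theta$ *of* $W_n$ *satisfies* $\mathbb E\,g_{\mathcal H}(\hat\theta)\le8(\log M)/n+7I/T$.

Part (a) is an efficiency statement. By concavity $g(bh,\theta)\ge b\,g(h,\theta)$, so the bound on the instruments costs nothing as $b\uparrow1$. Suppose that $\log M=o(n)$, that $T\to\infty$ at any rate, that $b\uparrow1$ slowly enough, and that $g_{\mathcal H}$ approaches $g^*$ uniformly. Then $W_n$ attains the bound of Proposition 1 to first order, uniformly in $\theta$.

Part (b) says that the confidence set retains only values that no instrument in the class refutes strongly. It applies equally under weak or partial identification.

A continuous $\Theta$ is handled by a grid. Suppose each $\theta$ has a grid point $\bar\theta$ with $\sup_x|\xi(x;\theta)-\xi(x;\bar\theta)|\le1/(\rho n)$. Define $W_n(\theta)$ from the residual at $\theta$ and the instruments at $\bar\theta$. Coverage is unchanged. Since $v\mapsto\log(1+av)$ is $(\rho/2)$-Lipschitz for $|a|\le b$, the right side of (6) increases by at most one. For a Lipschitz model with $K$ bounded parameters, the grid adds a term of order $K\log n$ to $\log M$ and requires no additional fits.

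## 4. Off-the-Shelf Learners and Point Estimation

Forests and boosting cannot easily be optimized jointly with $\theta$. For point estimation this is unnecessary. Let a *learner* be any rule that takes $\theta$ and returns an instrument $\hat h_\theta$ bounded by one. It is trained on a separate sample, which may be reused at every call.

> **Algorithm 3: Estimation with a Black-Box Learner**
>
> Choose a prior $\pi$ on $\Theta$. Run Algorithm 2 with $b=1/2$ and the following changes.
>
> 1. Take $w_{i-1}(d\theta)\propto W_{i-1}(\theta)^{-1/4}\pi(d\theta)$.
> 2. To draw a pair, draw $\theta$ from $w_{i-1}$, call the learner, and use $(\theta,\hat h_\theta/2)$.
> 3. Return a draw $\hat\theta$ from $n^{-1}\sum_{i=1}^nw_{i-1}$.

The distribution in step 1 is a quasi-posterior in the sense of Chernozhukov and Hong (2003). Evaluating it does not call the learner.

**Theorem 3.** *For every learner, Algorithm 3 makes* $T$ *calls in expectation, and*

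$$\mathbb E\,g(\hat h_{\hat\theta},\hat\theta)\ \le\ \inf_\nu\Big\{2\int g^*\,d\nu+\frac{8\,\mathrm{KL}(\nu\|\pi)}{n}\Big\}+\frac{7I}{T},$$

*where* $\nu$ *ranges over distributions on* $\Theta$. *This holds even if (1) fails.*

The algorithm thus finds a member of the model that the learner cannot refute. With ordinary regression as the learner we obtain the following.

**Corollary 2.** *Let* $\Theta=[0,1]^K$ *with the uniform prior. Suppose* $\mathbb E|\mu_\theta|\le L_0|\theta-\theta_0|_\infty$ *with* $L_0\ge1$. *Let* $\hat\mu_\theta$ *be any regression of* $\xi(x;\theta)$ *on* $z$, *clipped to* $[-1,1]$, *and take* $\hat h_\theta=\hat\mu_\theta/2$. *Then*

$$\mathbb E\|\mu_{\hat\theta}\|^2\le\mathbb E\|\hat\mu_{\hat\theta}-\mu_{\hat\theta}\|^2+\frac{8+32K\log(L_0n)}{n}+\frac{28I}{T}.$$

Suppose that $\mathbb E\sup_\theta\|\hat\mu_\theta-\mu_\theta\|^2\to0$ and $T\to\infty$. Then $\hat\theta$ is consistent whenever $\|\mu_\theta\|$ is bounded away from zero outside each neighborhood of $\theta_0$. This is identification by the conditional restriction itself. No finite set of instruments is assumed to identify $\theta_0$.

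## 5. Lower-Bound Designs

### 5.1. Many Weak Instruments

Fix an integer $J$ and $\epsilon\in(0,1)$. Let $(x^{(k)},v^{(k)})$, $k=1,\dots,J$, be independent pairs of uniform random signs with correlation $\epsilon$. Put $\Theta=\{1,\dots,J\}$ and $\xi(x;k)=x^{(k)}$. Let $p^0$ be uniform, which is the marginal law of $x$. In **design** $j$,

$$z=(v^{(k)})_{k\ne j},\qquad \mathcal H=\{0\}\cup\{\epsilon v^{(k)}:k\ne j\}.$$

The unique true value is $\theta_0=j$. For $k\ne j$ the optimal instrument is $\mu_k=\epsilon v^{(k)}$, and its strength is

$$\kappa(\epsilon)=\tfrac{1+\epsilon}2\log(1+\epsilon)+\tfrac{1-\epsilon}2\log(1-\epsilon)\in[\epsilon^2/2,\ \epsilon^2].$$

The mutual information is $(J-1)\kappa(\epsilon)$.

This design proves Theorem 1(c). It also limits every procedure that reaches the exogenous data only by fitting instruments.

A *$T$-fit procedure* knows $\xi$ and $p^0$, observes $x_1,\dots,x_n$, and has unlimited computing power. It accesses $z$ and the class $\mathcal H$, whose members carry distinct integer labels, only through fits. In a fit it submits any objective, possibly randomized, that depends on a member's label and on its values $h(z_1),\dots,h(z_n)$. It receives the label and values of an exact maximizer, with ties going to the smallest label. It makes at most $T$ fits in expectation.

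Fits include least squares with arbitrary responses and joint optimization over $(\theta,h)$. They also include the draws in Algorithm 2, which are obtained by adding independent Gumbel variables to the log weights and maximizing.

Let $\mathcal R(n,T,m,\bar I)$ be the minimax value of $\mathbb E\,g_{\mathcal H}(\hat\theta)$ over $T$-fit procedures. The worst case is over problems that satisfy (1) and Assumption 1, with $|\Theta|,|\mathcal H|\le m$, $0\in\mathcal H$, $p^0$ free of $z$, and $I\le\bar I$.

**Theorem 4.** *Let* $T\ge1$ *be an integer with* $\bar I\le T\le m/20$, *and let* $(\log m)/n\le\min\{1,\bar I\}$. *Then*

$$\max\Big\{\frac{\log m}{16n},\ \frac{\bar I}{80T}\Big\}\ \le\ \mathcal R(n,T,m,\bar I)\ \le\ \frac{16\log m}{n}+\frac{7\bar I}{T}.$$

*The lower bound holds even for classes that contain the optimal instrument for every* $\theta$.

In this range, risk $\epsilon$ requires order $(\log m)/\epsilon$ observations and order $I/\epsilon$ fits. One procedure achieves both at once, and more of either resource cannot replace the other.

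### 5.2. A Factorial Experiment with Noncompliance

GMM can use only linear combinations of its instruments. The next design shows what this restriction costs.

Let the assignment $z$ be uniform on $\{-1,1\}^K$. With probability $1/2$ the treatment is $d=z$. Otherwise it is a self-selected vector $v$, uniform on the same set. The outcome $y$ is a uniform random sign and may depend arbitrarily on $v$. Assignment, compliance and $(y,v)$ are independent.

For nonempty $S\subset\{1,\dots,K\}$ let $\chi_S(d)=\prod_{k\in S}d_k$, and let $\chi_\emptyset=0$. With $x=(y,d)$, the model is $\xi(x;S)=\{y-\chi_S(d)\}/2$. The true value is $S=\emptyset$, meaning no effect.

**Proposition 2.** *Suppose strength at least* $1/128$ *is required against every false* $S$. *With uniform* $p^0$, *the instrument generated by at most* $89(K+1)$ *members of* $\{-\chi_S(z)/8\}$ *achieves this. Any linear space that contains such an instrument for each false* $S$ *has dimension at least* $(2^K-1)/32$.

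The second statement holds for every linear space, including one chosen with full knowledge of $P$. Better learning of a fixed instrument vector cannot close the gap.

## 6. Discussion and Conclusions

Near-optimal instruments for an entire nonlinear model can be generated from a short list of learned ones. In the worst case, the length of the list is the information missing from the working first stage divided by the tolerated loss of strength. Model-based approximations and learned instruments are therefore complements. A better working model reduces the amount of learning, and a wrong one does not affect validity.

The results have limits. They count fits and observations, not running time. The global optimization or sampling steps may be hard, as they already are for nonlinear least squares. The integrals in (3) can be simulated, at a cost quantified at the end of Appendix A. The lower bounds are worst-case statements, and a particular model may need fewer instruments. Finally, the efficiency in Corollary 1 concerns the rate of evidence against false values. Because of the $\log M$ term, it does not imply local efficiency at the $n^{-1/2}$ scale. For that purpose $\hat\theta$ can serve as the consistent starting value for a local optimal-instrument step.

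# Appendix

## A. Technical Details

We use two inequalities repeatedly. The first is the Donsker–Varadhan inequality for distributions $q$ and $p$:

$$\int f\,dq\le\mathrm{KL}(q\|p)+\log\int e^f\,dp. \tag{7}$$

The second is

$$(1+v/2)^{-1/2}\le1-\tfrac14\log(1+v),\qquad-1\le v\le1. \tag{8}$$

To verify (8), note that the right side minus the left vanishes at zero and has derivative $\frac14\{(1+v/2)^{-3/2}-(1+v)^{-1}\}$. For $v\le0$ we have $(1+v/2)^{3/2}\ge1+3v/4\ge1+v$, so the derivative is nonpositive. For $0\le v\le1$, convexity and $(3/2)^{3/2}<2$ give $(1+v/2)^{3/2}\le1+v$, so it is nonnegative.

**Proof of Proposition 1.** Let $h^*(z)$ maximize $\mathbb E[\log(1+a\xi)\mid z]$ over $a\in[-1,1]$. Then $g(h^*,\theta)=g^*(\theta)$ and $1+h^*\xi>0$ almost surely.

Put $r_\pm=(1\pm\xi)/(1+h^*\xi)$. Optimality gives $\mathbb E[t^{-1}\log\{1+t(r_\pm-1)\}\mid z]\le0$ for $0<t\le1/2$. The integrand is bounded below and increases to $r_\pm-1$ as $t\downarrow0$. Hence $c_\pm(z):=\mathbb E[r_\pm\mid z]\le1$.

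Choose $x_\pm$ with $\xi(x_\pm;\theta)=\pm1$, and define

$$Q_z=\frac{P_z}{1+h^*\xi}+\frac{1-c_+}{2}\,\delta_{x_+}+\frac{1-c_-}{2}\,\delta_{x_-}.$$

Then $\int(1\pm\xi)\,dQ_z=1$, so $Q_z$ is a distribution under which $\xi$ has mean zero. Give $z$ the same law under $Q$ as under $P$. Since $dP/dQ\le1+h^*\xi$, we have $\mathrm{KL}(P^n\|Q^n)\le ng^*(\theta)$. Now apply (7) with $f=\log S_n$. ∎

**Proof of Lemma 1.** (a) The function $F=e^\psi$ is increasing and concave on $(0,\rho]$, and $F(1)=1$. This is clear for $\psi_1$. For $\psi_2$,

$$F''(r)=\frac{F(r)}{4\sqrt\rho\,r^{3/2}}\Big(\sqrt{r/\rho}-1\Big)\le0.$$

By Jensen's inequality and (4), the normalizing constant of the $t$-th tilt satisfies

$$A_t(z):=\int F(r_t)\,dp_z^{t-1}\le F\Big(\int r_t\,dp_z^{t-1}\Big)\le1.$$

Because $p_z^J$ has total mass one,

$$\int\exp\Big\{\sum_{t=1}^J\psi(r_t)\Big\}\,dp^0_z=\prod_{t=1}^JA_t(z)\le1. \tag{9}$$

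Apply (7) with $q=P_z$ and $p=p_z^0$, and average over $z$.

(b) Divide the cube into $B^D$ equal cells, and let $x^*$ be uniform on the cell containing $x$. Given $z$, the law of $x^*$ has density at most $B^D$. By (7) and (9),

$$\sum_t\mathbb E\,\psi(r_t(x^*,z))\le D\log B.$$

As a function of the residual, $\log r_t$ has derivative at most $2b/(1-b)\le\rho$ in absolute value. Also $0\le r\psi'(r)\le1$ on $(0,\rho]$. Replacing $x^*$ by $x$ therefore changes each term by at most $\rho L/B$. ∎

**Proof of Theorem 1.** Write

$$\Delta_p(\theta,h)=\mathbb E\log r_p(x,z;\theta,h)=g(h,\theta)-g(\lambda_p(\cdot,\theta),\theta).$$

(a) Suppose every list of length at most $T$ violates (5). Starting from the empty list, we can then append $T+1$ pairs in turn, each with $\Delta_{p^{t-1}}(\theta_t,h_t)>I/(T+1)$. This contradicts Lemma 1.

(b) Batch $t$ is independent of $p^{t-1}$, and $|\log r|\le\log\rho$. Put $e=\log\rho\,\sqrt{2\log\{2M(T+1)/\delta\}/k}$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ every batch average is within $e$ of the corresponding $\Delta_{p^{t-1}}(\theta,h)$. On that event the selected index $s$ satisfies

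$$\max_{\theta,h}\Delta_{p^{s-1}}(\theta,h)\le\hat\Delta_s+e\le\frac1{T+1}\sum_{t=1}^{T+1}\Delta_{p^{t-1}}(\theta_t,h_t)+2e\le\frac I{T+1}+2e.$$

The last step applies Lemma 1 to the realized list.

(c) The function $\kappa$ increases continuously from $0$ to $\log2$. Take a design from Section 5.1 with $J=T+2$, $\kappa(\epsilon)=I/(T+1)$ and $b=\epsilon$. Its mutual information is $I$, and $\mathcal H$ has $T+1$ nonzero members.

Any choice of $T$ members omits some $\epsilon v^{(k)}$. Every function $h$ of the chosen members is independent of $x^{(k)}$, so $g(h,k)\le\mathbb E[hx^{(k)}]=0$. On the other hand, $g_{\mathcal H}(k)=I/(T+1)$. ∎

**Proof of Lemma 2.** Let $\tau=T/(n+T)$. Then $\mathbb P(N_i=k)=(1-\tau)\tau^k$, and

$$\mathbb P(N_i>k)=\tau^{k+1}=(T/n)\,\mathbb P(N_i=k).$$

Condition on the history before stage $i$, which determines $w_{i-1}$. Draw an infinite sequence of pairs from $w_{i-1}$, independently of $N_i$. Let $p^{i,k}$ be the first stage after tilting by the first $k$ of them, so that $p_{(i)}=p^{i,N_i}$.

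Let $V_i$ be the sum of the terms $\mathbb E\,\psi_2(r_t)$ of Lemma 1 over the tilts performed at stage $i$. The $(k+1)$-th pair is used exactly when $N_i>k$, and it is conditionally independent of $p^{i,k}$. Therefore

$$\mathbb E V_i=\rho^{-1/2}\sum_{k\ge0}\mathbb P(N_i>k)\,\mathbb E\,u(p^{i,k},w_{i-1})=\rho^{-1/2}\,\frac Tn\,\mathbb E\,u(p_{(i)},w_{i-1}).$$

The sum and expectation can be interchanged because the terms are bounded and $\mathbb EN_i<\infty$. Lemma 1 gives $\sum_iV_i\le I$ for every realized list, which proves the claim. ∎

**Proof of Theorem 2.** (a) Observation $i$ is independent of the past and of $p_{(i)}$. By (1), the factor $1+\lambda_{p_{(i)}}(z_i,\theta_0)\xi(x_i;\theta_0)$ has mean one given these and $z_i$. Thus $W_i(\theta_0)$ is a positive martingale with mean one. Markov's inequality gives coverage.

(b) Put $Z_i=\int\{W_i^h(\theta)/W_i(\theta)\}^{1/2}\,d\pi$. Then $Z_0=1$ and

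$$\frac{Z_i}{Z_{i-1}}=\int\sqrt{r_{p_{(i)}}(x_i,z_i;\theta,h)}\;dw_{i-1}.$$

Using $\log v\le v-1$, we get $\mathbb E\log(Z_i/Z_{i-1})\le\mathbb E\,u(p_{(i)},w_{i-1})$. Summing and applying Lemma 2 gives the first claim. For the uniform prior, $Z_n\ge M^{-1}\max_{\theta,h}\{W_n^h(\theta)/W_n(\theta)\}^{1/2}$, which gives (6). ∎

**Proof of Corollary 1.** (a) Each variable $\log(1+h\xi)$ lies in an interval of length $\log\rho$. Hoeffding's maximal inequality gives

$$\mathbb E\max_{\theta,h}\big[g(h,\theta)-n^{-1}\log W_n^h(\theta)\big]\le\log\rho\,\sqrt{(\log M)/(2n)}.$$

Add (6) divided by $n$.

(b) Pairs with $g=-\infty$ may be ignored, because $0\in\mathcal H$. For the others, (8) gives

$$\mathbb E\,W_n^{h/2}(\theta)^{-1/2}\le\{1-g(h,\theta)/4\}^n\le e^{-ng(h,\theta)/4}.$$

Bounding a maximum by a sum and using Jensen's inequality,

$$\mathbb E\max_{\theta,h}\Big[\frac n2\,g(h,\theta)-\log W_n^{h/2}(\theta)\Big]\le2\log M.$$

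Let $Y=\max_\theta[\frac n2g_{\mathcal H}(\theta)-\log W_n(\theta)]$. Adding (6) with $\rho=3$ yields

$$\mathbb EY\le4\log M+2\sqrt3\,nI/T.$$

For the estimator, $\frac n2g_{\mathcal H}(\hat\theta)\le Y+\log W_n(\theta_0)$, and $\mathbb E\log W_n(\theta_0)\le0$.

For the confidence set, $\frac n2\max_{\theta\in C_n}g_{\mathcal H}(\theta)\le Y^++\log(1/\alpha)$. Since $Y\ge-\log W_n(\theta_0)\ge-W_n(\theta_0)$, we have $\mathbb EY^+\le\mathbb EY+1$. Both claims now follow from $4\sqrt3<7$. ∎

**Proof of Theorem 3.** Condition on the learner's training sample and internal randomness. Put $Z_i=\int W_i(\theta)^{-1/4}\,d\pi$.

Write $\lambda=\lambda_{p_{(i)}}(z_i,\theta)$, and let $r$ be the ratio for the pair $(\theta,\hat h_\theta/2)$ at observation $i$. The arithmetic–geometric mean inequality and (8) give

$$(1+\lambda\xi)^{-1/4}=r^{1/4}(1+\hat h_\theta\xi/2)^{-1/4}\le1+\tfrac12(\sqrt r-1)-\tfrac18\log(1+\hat h_\theta\xi).$$

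The integral of the left side against $w_{i-1}$ is $Z_i/Z_{i-1}$. Use $\log v\le v-1$, take expectations, sum over $i$, and apply Lemma 2:

$$\mathbb E\log Z_n\le\frac{\sqrt3}{2}\,\frac{nI}{T}-\frac n8\,\mathbb E\,g(\hat h_{\hat\theta},\hat\theta).$$

For fixed $\theta$, each increment of $\log W_i(\theta)$ has conditional mean at most $g^*(\theta)$. Hence (7) gives, for any $\nu$,

$$\mathbb E\log Z_n\ge-\frac14\int\mathbb E\log W_n(\theta)\,d\nu-\mathrm{KL}(\nu\|\pi)\ge-\frac n4\int g^*\,d\nu-\mathrm{KL}(\nu\|\pi).$$

Combining the two bounds proves the theorem. ∎

**Proof of Corollary 2.** For $|v|\le1/2$ we have $\log(1+v)\ge v-v^2$. Therefore

$$g(\hat\mu_\theta/2,\theta)\ge\tfrac12\mathbb E[\hat\mu_\theta\mu_\theta]-\tfrac14\|\hat\mu_\theta\|^2=\tfrac14\big(\|\mu_\theta\|^2-\|\hat\mu_\theta-\mu_\theta\|^2\big).$$

Let $\nu$ be uniform on a subcube of side $1/(L_0n)$ that contains $\theta_0$. Then $\mathrm{KL}(\nu\|\pi)=K\log(L_0n)$. On this subcube, $g^*(\theta)\le\mathbb E|\mu_\theta|\le1/n$. Substitute into Theorem 3 and multiply by four. ∎

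**Proof of Theorem 4.** When $p^0$ is free of $z$, Algorithm 2 uses $z_i$ only through the instruments it draws. It is thus a $T$-fit procedure. The upper bound is Corollary 1(b) with $M\le m^2$.

*The sample size term.* Let $z$ be constant, $x\in\{-1,1\}^m$, $\xi(x;k)=x^{(k)}$ and $\epsilon^2=(\log m)/(4n)\le1/4$. Under $p^0$ the coordinates are independent with mean $\epsilon$. The law $P_j$ is the same except that coordinate $j$ has mean zero.

Take $\mathcal H=\{0,\epsilon\}$ for every $j$, so that fits reveal nothing. Under $P_j$ the true value is $j$, and $g_{\mathcal H}(k)=g^*(k)=\kappa(\epsilon)$ for $k\ne j$. Moreover

$$I=-\tfrac12\log(1-\epsilon^2)\le\epsilon^2\le\bar I.$$

For uniform $j$, Fano's inequality gives

$$\mathbb P(\hat\theta=j)\le\frac{n\epsilon^2+\log2}{\log m}\le\frac12,$$

because $m\ge20$. The average risk is therefore at least $\epsilon^2/4=(\log m)/(16n)$.

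*The fitting term.* Use the designs of Section 5.1 with $J=20T$ and $\epsilon^2=\bar I/J$. They satisfy the constraints of the theorem. Give $\epsilon v^{(k)}$ the label $k$, and give the zero instrument the label $0$.

Generate $n$ copies of all $J$ pairs $(x^{(k)},v^{(k)})$, together with the procedure's randomness. Make a reference run in which fits are answered from the full class $\{0\}\cup\{\epsilon v^{(k)}:k\le J\}$. Stop it if it requests more than $4T$ fits. Let $U$ consist of the labels returned and of the output, if there is one. Then $|U|\le4T+1\le5T$.

Now draw $j$ uniformly and independently. With probability at least $3/4$, $j\notin U$. Deleting a member that was never selected changes no answer. On this event, the run in design $j$ therefore agrees with the reference run until the latter stops. It either makes more than $4T$ fits or returns $\hat\theta\ne j$.

The first possibility has probability at most $1/4$ by Markov's inequality. Hence $\mathbb P(\hat\theta\ne j)\ge1/2$, and the average risk is at least $\kappa(\epsilon)/2\ge\bar I/(80T)$. ∎

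**Proof of Proposition 2.** For nonempty $S$ we have $\mu_S=-\chi_S(z)/4$. The compliers alone give $\mathbb E[\xi^2\mid z]\ge1/4$.

From $\log(1+v)\ge v-v^2$ we get $g(-\chi_S/8,S)\ge1/32-1/64=1/64$. Since $I\le(K+1)\log2$ and $(\log2)/89<1/128$, Theorem 1(a) gives the first claim.

For the second, let $\Pi$ be the orthogonal projection onto a finite-dimensional linear space of instruments. On $[-1,1]$ we have $\log(1+v)\le v-v^2/4$. For $h$ in the space with $|h|\le1$,

$$g(h,S)\le\mathbb E[h\mu_S]-\tfrac1{16}\|h\|^2\le4\|\Pi\mu_S\|^2=\tfrac14\|\Pi\chi_S\|^2.$$

Strength $1/128$ thus requires $\|\Pi\chi_S\|^2\ge1/32$. The $2^K-1$ functions $\chi_S$ are orthonormal, so $\sum_S\|\Pi\chi_S\|^2$ is at most the dimension of the space. ∎

**Simulating the integrals.** To evaluate the generated instrument at $z$, go through the list and compute (3) at each step from $R$ fresh draws from the current $p_z$. Use independent simulations for different observations. Coverage is unaffected.

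Inequality (4) now holds for the empirical law of the draws. The ratio $r_t$ is a monotone function of the residual, with range of length at most $\rho$. Hence $\int r_t\,dp_z^{t-1}\le1+\rho d_t$, where $d_t$ is the Kolmogorov distance between the simulated and exact laws of $\xi(x;\theta_t)$. The inequality $\mathbb P(d_t>s)\le2e^{-2Rs^2}$ (Massart (1990)) gives $\mathbb Ed_t\le2/\sqrt R$.

Since $F$ is concave with $0\le F'(1)\le1$, the constants in (9) satisfy $\log A_t\le\rho d_t$. Lemma 1, with expectations also taken over the simulation, therefore gains the term $2\rho J/\sqrt R$. The proofs of Lemma 2 and of Theorems 2 and 3 then go through with $I$ replaced by $I+2\rho T/\sqrt R$.
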